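# Optimal Training Time of Decentralized Federated Learning With Energy Harvesting Devices Under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) with energy harvesting (EH) devices, computation and relaying draw on the same batteries, and nearby transmissions collide. Zhang, Cao and Letaief recently gave a convergence bound for such systems with an error term that does not vanish. We show that this error can be avoided, and we determine the optimal training time of each network. We first define a parameter that depends on the topology, harvesting rates, battery capacity and gradient noise. We then give a decentralized algorithm whose training time is governed by this parameter, without assuming bounded gradients or bounded heterogeneity. A lower bound for zero-respecting methods matches it up to a factor polylogarithmic in the number of devices, even under centralized scheduling and power control. For grids of device clusters, we obtain the optimum in closed form. It can be polynomially smaller than the best guarantees for full participation, and it shows when a larger battery helps.

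## I. Introduction

Federated learning trains a shared model on data that remain on edge devices [2]. In its decentralized form, devices exchange information only with their neighbors. When they are powered by ambient energy, each can compute or transmit in only a fraction of the time slots.

Early studies of learning with EH devices relied on a server. For instance, [3] gave convergence guarantees under intermittent energy arrivals, and [4] optimized scheduling and energy management. Zhang, Cao and Letaief [1] considered the decentralized case with finite batteries and interference. Their Theorem 1 bounds the average squared gradient norm of $m$ devices after $T$ slots by $O(T^{-1/2})$ plus a persistent term caused by missed participation and packet drops. They design a transmission policy to reduce that term.

Without batteries and interference, stronger guarantees are available. Lu and De Sa [5] studied the optimal complexity of synchronous decentralized training. Robust gradient tracking [6] tolerates packet losses with bounded delays, and token methods [7], [8] activate one device at a time. Closest to our work, Tyurin and Richtárik [9] obtained optimal time complexities for given computation and communication times, and Tyurin [10] did so for given bandwidths.

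For heterogeneous data, the methods of [9], [10] involve every device in every step. This is optimal if only the global loss is smooth. It leaves open what is possible when the local losses are smooth, as in [1], and devices compete for energy and airtime. We answer this question.

### A. Contributions

- We remove the persistent error from the bound of [1], under weaker assumptions on the losses. The guarantee accounts jointly for multi-hop delay, random energy arrivals, finite batteries, packet drops, interference and gradient noise (Theorem 1).
- We prove a lower bound that matches on each individual network, up to logarithmic factors (Theorem 2). Its hard instance forces many noisy gradients to be gathered at one device, which captures the airtime needed to average out noise.
- We show that our bound is never worse than full participation, up to logarithmic factors, and can be better by a factor $\sqrt m$. We also identify a regime in which the optimal time depends polynomially on the battery capacity (Section V).

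Several tools come from earlier work. The gradient estimator is a dyadic form of nested variance reduction [11], [12]. Our use of prices follows the duality arguments of oblivious routing and moving cuts [13]–[15], and ball growing is due to Awerbuch [16]. The hard instance builds on the chains of [17], [18]. Requiring several coordinates before a chain can advance is an idea used in [19].

### B. Organization and Notations

Section II gives the model and Section III the main theorems. Section IV develops the algorithm, Section V compares it with earlier guarantees, and Section VI concludes. Proofs are in the Appendix.

*Notations:* We write $[m]=\{1,\dots,m\}$, $\ell=\log_2(2m)$ and $y(S)=\sum_{i\in S}y_i$. For a connected set $U$, $\operatorname{diam}U$ is the hop diameter of the subgraph it induces. The constants $c,C,c_1,C_0,\dots$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the parameters $d$ and $\theta$ of Section II. The notation $\tilde O$ also hides powers of $\ell$.

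## II. System Model

### A. Decentralized Federated Learning Model

There are $m\ge 8$ devices on a connected undirected graph of diameter $D$. Starting from $w=0$, they minimize
$$F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad F(0)-\inf F\le\Delta .$$
The dimension of $w$ is arbitrary. A method must output $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$. Its *training time* is the expected number of slots used.

### B. Local Computation Model

In each slot a device may take two *actions*. It may compute $K$ stochastic gradients of its loss at points of its choice. It may then broadcast one packet, containing a model-sized vector and a header.

### C. Communication Model

A packet from $j$ reaches its neighbor $i$ with probability
$$\exp\Big(-\varphi\,\frac{\sum_{j'\in\mathcal I_i\setminus\{j\}}p_{j',t}h_{i,j',t}+\sigma_i^2}{p_{j,t}h_{i,j,t}}\Big).$$
Here $\varphi>0$ is a threshold and $\sigma_i^2$ is the receiver noise. The powers $p$ and the positive channel gains $h$ range over finite sets. The interferer set $\mathcal I_i$ contains all neighbors of $i$; in [1] it equals the neighbor set.

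We fix a partition of the devices into *cells* with three properties:

1. Each cell is a clique.
2. If $i$ has a neighbor in a cell $\mathcal C$, then $\mathcal C\setminus\{i\}\subseteq\mathcal I_i$.
3. Each cell is adjacent to at most $d$ cells. Two cells are *adjacent* if they coincide or a member of one is an interferer of a member of the other.

Let $\nu$ be the largest cell size. Every network of [1] has such a partition into singletons, with $d$ equal to the maximum degree plus one. Dense networks can also have constant $d$. A single-hop network is one cell. Any planar deployment with communication range 1 and interference range 2 can be divided into squares of side $1/2$.

### D. Energy Harvesting Model

As in [1], a battery of capacity $b$ evolves by
$$b_{i,t+1}=\min\{b_{i,t}+u_{i,t}-e_{i,t},\,b\},\qquad 0\le e_{i,t}\le b_{i,t},$$
where $e_{i,t}$ is the energy spent. The harvests $u_{i,t}$ are i.i.d. over time, independent of the channels and data, and observed at the end of the slot.

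We choose the energy unit so that each harvest and each action cost is at most 1. Let $\rho_i=\mathbb Eu_{i,t}>0$. Let $\rho_{\min}$ and $\bar\rho$ be the minimum and the harmonic mean of these rates.

Since the powers and gains take finitely many values, there is a $\theta\ge1$ such that:

- every action costs at least $1/\theta$;
- a full-power packet with no active interferer arrives with probability at least $1/\theta$;
- a packet with $J$ active interferers arrives with probability at most $e^{-J/\theta}$.

## III. Convergence Analysis and Optimal Training Time

### A. Assumptions and Network Parameters

**Assumption 1.** For all $w,w'$, we have $\frac1m\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2$.

**Assumption 2.** Stochastic gradients use fresh randomness, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3.** We have $b\ge C_0\ell^2$ for a sufficiently large constant $C_0$. Devices share a random seed, and a receiver can acknowledge a packet with one cost-free bit.

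Assumption 1 holds if every $F_i$ is $L$-smooth, and it implies that $F$ is $L$-smooth. Assumption 3 is additional to the model of [1]. On the other hand, our devices will not need channel states or the battery levels of other devices.

A *price vector* is a vector $y\ge0$ with $\sum_iy_i\rho_i\le1$. Under such prices, the whole network earns at most one unit per slot on average.

For $u\ne v$, let $d_y(u,v)$ be the minimum of $\sum_{i\in P}(1+y_i)$ over paths $P$ from $u$ to $v$, including endpoints. With $d_y(u,u)=0$, this is a metric. The *routing parameter* is
$$\Lambda_{\rm r}=\max_{y,A,B}\sqrt{|A|/m}\;d_y(A,B),$$
where $y$ is a price vector and $A,B$ are disjoint nonempty sets of equal size.

Next, fix a noise level $N\ge1$, a price vector $y$, and a nonempty set $A$ with $|A|=\alpha m$. A *plan of budget $H$* consists of a connected set $U$, a set $W\subseteq U\cap A$ and an integer $n\ge1$ such that
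$$\begin{aligned}
&n|W|\ge N\alpha^2 &&\text{(samples)},\\
&\operatorname{diam}U\le H,\quad n\le H &&\text{(delay)},\\
&y(U)+n\,y(W)\le H &&\text{(energy)},\\
&n\le b+\rho_iH\ \text{ for all }i\in W &&\text{(battery)},\\
&|W\cap\mathcal C|\le H\ \text{ for all cells }\mathcal C &&\text{(airtime)}.
\end{aligned}$$
Informally, the members of $W$ compute for $n$ slots and combine their results through $U$. The *sampling parameter* $\Lambda_{\rm s}(N)$ is the supremum, over $A$ and $y$, of $\sqrt\alpha$ times the least budget of a plan. Finally, set
$$\Lambda=\Lambda(N)=\max\Big\{\Lambda_{\rm r},\ \frac{\nu}{\sqrt m},\ \Lambda_{\rm s}(N)\Big\}.$$

Passing to subsets of equal size shows that all disjoint nonempty $A,B$ satisfy
$$d_y(A,B)\le\Lambda_{\rm r}\sqrt{m/\min\{|A|,|B|\}}.\tag{1}$$
Sets of size $\lfloor m/2\rfloor$ give $\Lambda_{\rm r}\ge1$. Singletons, with the whole price placed on one device, give
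$$\max\{D,\ \nu,\ 1/\rho_{\min}\}\le\Lambda\sqrt m.\tag{2}$$

### B. Convergence Analysis

Both theorems assume $L\Delta/\varepsilon^2\ge C\ell b\sqrt m$ for a sufficiently large $C$. This makes the initial battery levels irrelevant.

**Theorem 1.** *Under Assumptions 1–3, for every $N\ge1$, Algorithm 1 outputs $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ in training time*
$$O\Big(\ell^5\Big(1+\frac{\ell^4\sigma^2}{KN\varepsilon^2}\Big)\Lambda(N)\,\frac{L\Delta}{\varepsilon^2}\Big).$$

*Proof:* See Appendix A.

A device *knows* a coordinate once that coordinate is nonzero in a stochastic gradient it computes or a vector it receives. A method is *zero-respecting* if its queries, packets and output use only coordinates known to the device producing them. This is the standard class for such lower bounds [9], [10]. It contains Algorithm 1 and the method of [1].

**Theorem 2.** *Let Assumption 3 hold, and set $N_0=\max\{1,c\sigma^2/(K\ell\varepsilon^2)\}$ for a sufficiently small $c$. On every network there is an instance satisfying Assumptions 1 and 2 on which every zero-respecting method has training time*
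$$\Omega\Big(\frac{\Lambda(N_0)}{\ell}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$
*This holds even if a central controller chooses all schedules and powers using the entire history and the current channel and battery states.*

*Proof:* See Appendix B.

**Remark 1.** With $N=N_0$, the two bounds differ by a factor $O(\ell^{11})$, which does not depend on $\varepsilon$, $\sigma$, $b$ or the harvesting rates. Thus the optimal training time is $\Lambda(N_0)L\Delta/\varepsilon^2$, up to powers of $\log m$.

**Remark 2.** The last term in [1, Theorem 1] is at least $4LG^2\sum_j(1-\bar\beta_j)$. Here $G$ is the assumed gradient bound and $\bar\beta_j$ is the fraction of slots in which $j$ computes. Since $\mathbb E\bar\beta_j\le\theta(\rho_j+b/T)$, no policy makes this term vanish when energy is scarce.

The update rule of [1] must also be changed, because it mixes increments but never models. Take two devices with mixing weights $3/4$ and $1/4$, exact gradients, $K=1$, full participation and no packet drops. Let
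$$F_1(w)=\sqrt{1+(w-1)^2},\qquad F_2(w)=2\sqrt{1+(w+1)^2}.$$
The rule is then gradient descent on $F_1(w_1)+F_2(w_2)$ with a positive definite preconditioner. For a step size of order $T^{-1/2}$, the squared gradients of this function sum to $O(\sqrt T)$. Hence all but $o(T)$ iterates lie in any given neighborhood of $(1,-1)$. The left side of the bound in [1] therefore tends to $F'(0)^2=1/8$, while its right side tends to zero. We do not use that bound.

## IV. Decentralized Polling Algorithm

The algorithm passes the model from one random device to another. During each transfer, a weighted sum of local gradients is collected.

### A. Polls

A *poll rule* first draws weights $\omega_i\ge0$ and even integers $n_i\ge0$. The set $W=\{i:n_i>0\}$ must contain the support of $\omega$. The rule is then given two *ports* $x,x'$, which are uniform on $[m]$ and independent of each other and of this draw. It returns a connected set $U\supseteq W\cup\{x,x'\}$.

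The rule has *budget* $H\ge1$ if
$$\mathbb E\big[\operatorname{diam}U+\max_{\mathcal C}|W\cap\mathcal C|\big]\le H,\tag{3}$$
$$\mathbb E\big[\mathbb 1_{\{i\in U\}}+n_i\big]\le\rho_iH\quad\text{for all }i,\tag{4}$$
$$n_i\le H,\qquad n_i\le\max\{b/(C_0\ell),\ \rho_iH\}\quad\text{for all }i.\tag{5}$$

**Lemma 1.** *For every integer $k\ge1$ there is a poll rule $\mathcal P_k$ of budget $O(\ell^2\Lambda\sqrt k)$ such that, for all vectors $z_1,\dots,z_m$,*
$$\mathbb E\Big\|\sum_i\omega_iz_i-\frac1m\sum_iz_i\Big\|^2\le\frac3{km}\sum_i\|z_i\|^2,\qquad \mathbb E\sum_{i\in W}\frac{\omega_i^2}{n_i}\lesssim\frac{\ell^2}N.\tag{6}$$
*If $k\ge m$, then $\omega_i=1/m$ for all $i$.*

*Proof:* See Appendix C.

### B. Scheduling and Energy Management

*1) Routing tree:* Consider the cells that meet $U$, and join two of them if an edge inside $U$ does. Take a breadth-first tree of this cell graph, and realize each of its edges by one edge inside $U$. The endpoints of these edges and the ports form the *backbone*, which has at most $d+1$ devices per cell.

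Within each cell, link the backbone devices in a path. Extend this path by a *tail* through the cell's remaining members of $W$. The result is a tree of maximum degree at most $d+1$ and diameter
$$O\big(1+\operatorname{diam}U+\max_{\mathcal C}|W\cap\mathcal C|\big).\tag{7}$$
The same construction applies when there are no ports.

*2) Transmissions:* Port $x$ holds a state of $O(\ell)$ vectors and sends it through the tree. Each device receives the whole state before forwarding it. Each $i\in W$ then computes for $n_i$ slots, and the weighted results are summed along the tree toward $x'$. A device sends its partial sum after it has forwarded the state and finished computing. Every packet is repeated at full power until acknowledged. Finally, $x'$ lets the network rest for $\lceil C_1\ell H\rceil$ slots.

*3) Medium access:* Color the cells with at most $d^2$ colors so that distinct cells within two adjacency steps have different colors. A *frame* gives each color $d+2$ slots, one for each backbone position and one for the tail. At most one device of a tail has a packet pending at any time. Hence no intended reception suffers interference.

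*4) Energy accounts:* Each device divides its harvest equally between a *reserve* and a *running account*, each of capacity $b/2$. Every action is charged one unit, and a device waits if the relevant account holds less. Transmissions use the reserve. Computation uses the reserve if $n_i\le b/(C_0\ell)$, and the running account otherwise. The two accounts together never exceed the true battery level, so energy causality holds.

**Lemma 2.** *After an initial rest of $\lceil4b/\rho_{\min}\rceil$ slots, run a fixed sequence of poll rules with independent draws. Let the $a$-th poll use ports $x_a,x_{a+1}$, where $x_1,x_2,\dots$ are independent and uniform. Then each poll of budget $H$ takes $O(\ell H)$ slots in expectation.*

*Proof:* See Appendix D.

### C. Algorithm Development

Let $P$ be the largest power of two not exceeding $\sqrt m$. Let $s_j$ be the largest power of two that divides $j$ and is at most $P$, with $s_0=P$. For a sufficiently large $C$, put
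$$I=\Big\lceil\frac{8L\Delta}{\varepsilon^2}\Big\rceil,\qquad k_j=\lceil3\ell^2s_j^2\rceil,\qquad \kappa=\Big\lceil1+\frac{C\ell^4\sigma^2}{KN\varepsilon^2}\Big\rceil.$$

**Algorithm 1.** Take the initial rest and set $w_0=0$. For $j=0,\dots,I-1$:

1. Run $\kappa$ polls with rule $\mathcal P_{k_j}$. In each, let $\hat g_i(w)$ denote an average of $Kn_i/2$ fresh stochastic gradients at $w$.
2. If $s_j=P$, let $v_j$ be the average over these polls of $\sum_i\omega_i\hat g_i(w_j)$.
3. If $s_j<P$, let $v_j$ be $v_{j-s_j}$ plus the average over these polls of $\sum_i\omega_i\big(\hat g_i(w_j)-\hat g_i(w_{j-s_j})\big)$.
4. Set $w_{j+1}=w_j-v_j/(2L)$.

Output one of $w_0,\dots,w_{I-1}$, with its index chosen uniformly in advance.

The *ancestors* of $j$ are $j$ itself and the indices reached by repeating $a\mapsto a-s_a$ until a multiple of $P$ is reached. There are at most $\ell$ of them. Every ancestor of $j$ other than $j$ is also an ancestor of $j-1$. The state therefore needs only the pairs $(w_a,v_a)$ for current ancestors, the current iterate and partial average, and the output candidate.

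**Remark 3.** The poll rules are computed offline from the network parameters. Online, a device determines its role from the shared seed and the poll number in the packet header. We make no claim that the offline computation is efficient.

## V. Performance Comparison

The models of [9], [10] have no batteries or collisions. To compare with them, regard $1/\rho_i$ as the time per action and $D+\nu$ as the time to collect a sum from all devices. With $N=\max\{1,\sigma^2/(K\varepsilon^2)\}$, their guarantees for heterogeneous data correspond to training time $\Lambda_{\rm full}(N)L\Delta/\varepsilon^2$, where
$$\Lambda_{\rm full}(N)=D+\nu+\frac1{\rho_{\min}}+\frac N{m\bar\rho}.$$

**Corollary 1.** *On every network, $\Lambda(N)\lesssim\Lambda_{\rm full}(N)$. In particular, for all sufficiently large training times $T$, Algorithm 1 achieves*
$$\mathbb E\|\nabla F(\hat w)\|^2=\tilde O\bigg(\sqrt{\frac{L\Delta\sigma^2}{mK\bar\rho\,T}}+\frac{L\Delta(D+\nu+1/\rho_{\min})}{T}\bigg).$$

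**Corollary 2.** *Arrange cells of size $\nu$ in a square grid, join horizontally or vertically neighboring cells completely, and let the interferers be the neighbors. If all rates equal $\rho$, then*
$$\Lambda(N)\asymp\sqrt{\frac m\nu}+\frac{\nu+1/\rho}{\sqrt m}+\frac N{m\rho}+\sqrt{\frac{N\nu}m}+\min\bigg\{\frac{N\nu}{mb},\ \sqrt{\frac{N\nu}{m\rho}}\bigg\}.\tag{8}$$

*Proof:* See Appendix E for both corollaries.

The table gives the resulting orders of growth.

| Network | $\rho$ | $N$ | Battery | $\Lambda_{\rm full}$ | $\Lambda$ |
|---|---|---|---|---|---|
| Plain grid, $\nu=1$ | $1/m$ | $\le m^{1/2}$ | $b\ge C_0\ell^2$ | $m$ | $m^{1/2}$ |
| Clustered grid, $\nu=m^{2/3}$ | constant | $\le m^{2/3}$ | $b\ge C_0\ell^2$ | $m^{2/3}$ | $m^{1/6}$ |
| Single hop, $\nu=m$ | $m^{-1/2}$ | $m$ | $b=C_0\ell^2$ | $m$ | $m^{3/4}$ |
| Single hop, $\nu=m$ | $m^{-1/2}$ | $m$ | $b\ge m^{1/2}$ | $m$ | $m^{1/2}$ |

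The last two rows differ only in battery capacity. Interference limits how many devices can report in one step, so each reporting device must contribute many gradients. A large battery lets it save the energy to do so. When either square-root term containing $N$ dominates (8), the optimal training time scales as $\varepsilon^{-3}$.

**Remark 4.** In Appendix B, an instance built on sets of size $\alpha m$ has $(L/\sqrt\alpha)$-smooth local losses. On the plain grid, Appendix E attains (8) with $\alpha$ bounded below. There the lower bound also holds under the smoothness assumption of [1]. On general networks, we prove optimality only for the class in Assumption 1.

## VI. Conclusion

We have shown that scarce energy and packet drops need not leave a persistent error in wireless DFL. Their effect on training time, together with that of delay, interference and gradient noise, is captured by $\Lambda(N)$ up to powers of $\log m$. The sharp logarithmic factors, the dependence on $d$ and $\theta$, and batteries smaller than $C_0\ell^2$ are not settled here.

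## Appendix

We repeatedly use the following bounds, valid for $0\le\lambda\le1$:
$$\mathbb Ee^{-\lambda u_{i,t}}\le e^{-\lambda\rho_i/2},\qquad \mathbb Ee^{u_{i,t}}\le e^{2\rho_i}.\tag{9}$$

### A. Proof of Theorem 1

Let $\eta=1/(2L)$ and $e_j=v_j-\nabla F(w_j)$. Set $\xi_a=e_a$ if $s_a=P$, and $\xi_a=e_a-e_{a-s_a}$ otherwise. Then $e_j$ is the sum of $\xi_a$ over the ancestors $a$ of $j$.

The weights drawn in iteration $a$ are independent of $w_0,\dots,w_a$. Given these iterates and the draws, the gradient noise has mean zero. By (6), its contribution to $\mathbb E\|\xi_a\|^2$ is at most
$$\zeta=O\big(\ell^2\sigma^2/(K\kappa N)\big).$$

If $s_a=P$, then $k_a\ge m$, so there is no sampling error and $\mathbb E\|\xi_a\|^2\le\zeta$. Otherwise, (6) and Assumption 1 give
$$\mathbb E\|\xi_a\|^2\le\frac{L^2}{\ell^2s_a^2}\mathbb E\|w_a-w_{a-s_a}\|^2+\zeta\le\frac1{4\ell^2s_a}\sum_{u=a-s_a}^{a-1}\mathbb E\|v_u\|^2+\zeta.$$

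An index $a$ is an ancestor of at most $s_a$ indices. For each of the at most $\ell$ values of $s_a$, the intervals $[a-s_a,a)$ are disjoint. By Cauchy–Schwarz,
$$\sum_{j<I}\mathbb E\|e_j\|^2\le\ell\sum_{j<I}\ \sum_{a\text{ ancestor of }j}\mathbb E\|\xi_a\|^2\le\frac14\sum_{j<I}\mathbb E\|v_j\|^2+I\ell^2\zeta.$$

Smoothness of $F$ gives
$$F(w_{j+1})\le F(w_j)-\frac\eta2\|\nabla F(w_j)\|^2-\frac\eta4\|v_j\|^2+\frac\eta2\|e_j\|^2.$$
Summing over $j$ and using the choices of $I$ and $\kappa$, we obtain
$$\mathbb E\|\nabla F(\hat w)\|^2\le 4L\Delta/I+\ell^2\zeta\le\varepsilon^2.$$

By Lemmas 1 and 2, iteration $j$ takes $O(\kappa\ell^4\Lambda s_j)$ slots in expectation. Since $I\ge P$, we have $\sum_{j<I}s_j\lesssim\ell I$. By (2), the initial rest takes $O(b\Lambda\sqrt m)=O(\Lambda I)$ slots. The total is $O(\kappa\ell^5\Lambda I)$. ∎

### B. Proof of Theorem 2

*1) The instance.* Take $g$ disjoint sets $A_1,\dots,A_g$, each of size $\alpha m$. The variable $x$ consists of $R$ blocks of $M$ coordinates. Divide $[M]$ into equal parts $J_1,\dots,J_g$. The devices in $A_a$ *own* the coordinates $(r,j)$ with $j\in J_a$. We choose the sets and $M$ in step 3.

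Let $\Gamma$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/2]$ and to 1 on $[3/4,\infty)$. Let $\Phi(u)=1/(1+e^{-u})$. Define $\chi\ge0$ by $\chi(0)=0$ and $\chi'(u)=\max\{-1,\min\{u,0\}\}$. Put
$$\mu_r=\frac1M\sum_j\Gamma(x_{r,j}),\qquad G_r=\Gamma(\mu_r),\qquad G_0=1,$$
$$f_a(x)=\sum_{r=1}^R\sum_{j\in J_a}\big[\chi(x_{r,j})-G_{r-1}\Phi(x_{r,j})\big],\qquad f=\sum_af_a.$$
Then $f(0)-\inf f\le RM$.

Write $S_{a,r}=\frac1M\sum_{j\in J_a}\Phi(x_{r,j})$ and $S_{a,R+1}=0$. Differentiating gives
$$\partial_{r,j}f_a=\mathbb 1_{\{j\in J_a\}}\big[\chi'(x_{r,j})-G_{r-1}\Phi'(x_{r,j})\big]-\Gamma'(\mu_r)\Gamma'(x_{r,j})S_{a,r+1}.\tag{10}$$

For two points $x,x'$, let $D_r=\|x_r-x'_r\|/\sqrt M$, with $D_0=D_{R+1}=0$. The changes in $\mu_r$ and $G_r$ are $O(D_r)$, as is the sum over $a$ of the absolute changes in $S_{a,r}$. Also $\sum_aS_{a,r}\le1$. Hence
$$\sum_a|\partial_{r,j}f_a(x)-\partial_{r,j}f_a(x')|\lesssim|x_{r,j}-x'_{r,j}|+D_{r-1}+D_r+D_{r+1}.$$
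Squaring and summing yields $\sum_a\|\nabla f_a(x)-\nabla f_a(x')\|^2\le c_1^2\|x-x'\|^2$ for an absolute constant $c_1$.

Suppose $G_R<1$, and let $r$ be the first index with $G_r<1$. Then $G_{r-1}=1$, and more than $M/4$ entries of block $r$ are below $3/4$. All terms in (10) are nonpositive, and $\Phi'-\chi'$ is bounded away from zero on $(-\infty,3/4]$. Therefore $\|\nabla f(x)\|\ge c_2\sqrt M$ for an absolute constant $c_2>0$.

Set $F_i(w)=(\gamma/\alpha)f_a(w/\lambda)$ for $i\in A_a$, and $F_i=0$ for all other devices, where
$$\frac\gamma\lambda=\frac{2\varepsilon}{c_2\sqrt M},\qquad\frac\gamma{\lambda^2}=\frac{L\sqrt\alpha}{c_1},\qquad R=\Big\lfloor\frac\Delta{\gamma M}\Big\rfloor\asymp\frac{\sqrt\alpha L\Delta}{\varepsilon^2}.$$
Assumption 1 and the bound $\Delta$ hold, and $R\ge2$. Moreover, $\|\nabla F(w)\|\ge2\varepsilon$ whenever block $R$ of $w$ is zero.

A query *opens* block $r$ if more than half of its entries in that block are nonzero. Every query opens block 0. Its *frontier* is the block after the last one it opens, if such a block exists.

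The oracle returns the exact gradient outside the frontier. On the frontier, it retains one uniformly chosen owned coordinate and multiplies it by $M/g$. Since $\Gamma'(\mu_r)=0$ on the frontier, (10) shows that this oracle is unbiased. Its variance is zero if $M=g$, and at most $16M\varepsilon^2/(c_2\alpha)^2$ if $g=1$.

*2) Information must be gathered.* Let $t_r$ be the slot of the first query that opens block $r$, and set $t_0=1$. By (10), a device can obtain a new coordinate $(r,j)$ from its oracle only if it owns that coordinate and its query opens block $r-1$. Blocks are therefore first opened in order. Before block $r$ is first opened, each stochastic gradient reveals at most one new coordinate of that block.

Call the slots $t_{r-1},\dots,t_r$ *window $r$*, and let $\delta_r=t_r-t_{r-1}$. Tracing back the coordinates of the first query that opens block $r$ gives the following fact.

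> (G) More than $M/2$ distinct coordinates were revealed during window $r$, each by a different stochastic gradient at one of its owners. Each reached the querying device through at most $\delta_r$ successful transmissions. Every device on these routes, including the querying device, acts during the window.

We will have either $g\ge2$ or $M\ge2K$. In both cases, a device cannot reveal all these coordinates itself within one slot. Thus $\delta_r\ge1$, and each slot lies in at most two windows.

Write $\Lambda=\Lambda(N_0)$ and $T_0=c_3\Lambda L\Delta/(\ell\varepsilon^2)$, with $c_3$ small. The accuracy requirement forces block $R-1$ to be opened before the output with probability at least $3/4$. It suffices to prove
$$\mathbb P(t_{R-1}\le T_0)\le1/2,\tag{11}$$
since the training time is then at least $T_0/4$.

For a price vector $y$, charge $y_i$ for each action of device $i$. Let $\pi_r$ be the total charge in window $r$. The expected charge up to slot $T_0$ is at most $\theta(T_0+b/\rho_{\min})$. By (2) and the assumption on $\varepsilon$, this is at most $2\theta T_0$. Markov's inequality shows that, outside an event of probability $1/8$,
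$$t_{R-1}\le T_0\quad\Longrightarrow\quad\sum_{r=1}^{R-1}(\delta_r+\pi_r)\le33\theta T_0.\tag{12}$$

Call a slot *unusual* if a packet is received from a cell in which more than $C_2\ell$ devices transmit. By the second cell property, its conditional probability given the past is at most $m^2e^{-(C_2\ell-2)/\theta}$. Choose $C_2$ so that this is at most $m^{-4}$.

*3) Choice of the sets.* There are three cases.

*Case 1: $\Lambda_{\rm r}\ge\Lambda/4$.* Take $g=M=2$, with $A_1,A_2,y$ attaining $\Lambda_{\rm r}$. By (G), $3\delta_r+\pi_r\ge d_y(A_1,A_2)$. Since $(R-1)d_y(A_1,A_2)\asymp\Lambda L\Delta/\varepsilon^2$, (12) implies (11) for small $c_3$.

In the remaining cases, $\Lambda>4\Lambda_{\rm r}\ge4$.

*Case 2: $\Lambda=\nu/\sqrt m$.* Take $g=M=\nu$, and let the sets be the singletons of a largest cell. By (G), at least $\nu/2-1\ge\nu/4$ members of that cell transmit successfully in each window. The expected number of successful broadcasts from the cell by slot $T_0$ is $O(\ell T_0)$. Since $(R-1)\nu\asymp\Lambda L\Delta/\varepsilon^2$, Markov's inequality gives (11).

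*Case 3: $\Lambda=\Lambda_{\rm s}(N_0)$.* Choose $A$ and $y$ that admit no plan of budget $H=\Lambda/(2\sqrt\alpha)$.

We first show that $N_0\alpha^2>1$. Apply (1) to two halves of $A$, or to $A$ and another device if $|A|=1$. The cheapest $i\in A$ then satisfies $2(1+y_i)\le2\Lambda_{\rm r}/\sqrt\alpha\le H$. If $N_0\alpha^2\le1$, the choice $U=W=\{i\}$, $n=1$ would be a plan.

Take $g=1$, $A_1=A$ and $M=\lfloor c_2^2\alpha^2\sigma^2/(16\varepsilon^2)\rfloor$. Assumption 2 holds. If the constant in $N_0$ is small enough, then
$$M\ge8\theta K\ell N_0\alpha^2\ge2K.$$

Let $H'=H/(C_3\ell)$ with $C_3$ large. Call window $r$ *irregular* if either of the following occurs in the $\lfloor H'\rfloor$ slots starting at $t_{r-1}$:

- some device $i$ harvests more than $b+2\rho_iH'$;
- $H<m$ and some slot is unusual.

By (9), this has probability at most $me^{-b}+m^{-3}\le1/16$. Outside an event of probability $1/8$, at least half of the first $R-1$ windows are therefore regular.

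We claim that every completed regular window has $\max\{\delta_r,\pi_r\}>H'$. Suppose otherwise. For each revealing device in (G), count its computing slots in the window, and sort these counts as $a_1\ge a_2\ge\cdots$. Their sum exceeds $M/(2K)$. Since $\sum_{j\le m}1/j\le\ell$, some $j$ satisfies $ja_j\ge4\theta N_0\alpha^2$.

Let $W$ consist of the first $j$ of these devices, let $U$ be the union of the routes in (G), and set $n=\lceil a_j/(4\theta)\rceil$. Then:

- $n|W|\ge N_0\alpha^2$.
- Both $\operatorname{diam}U$ and $n$ are at most $2\delta_r\le H$.
- $y(U)+ny(W)\le2\pi_r\le H$.
- For $i\in W$, energy causality gives $a_j\le\theta(2b+2\rho_iH')$, so $n\le b+\rho_iH$.
- If $H<m$, each cell contains at most $1+C_2\ell\delta_r\le H$ members of $W$. If $H\ge m$, this condition is automatic.

This is a plan of budget $H$, a contradiction. The claim follows. Since $(R-1)H'\asymp\Lambda L\Delta/(\ell\varepsilon^2)$, it combines with (12) to give (11). ∎

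### C. Proof of Lemma 1

We need two elementary decompositions.

**Lemma 3.** *For any metric on $[m]$ and any $\delta>0$, there is a partition into clusters, each within distance $\ell\delta$ of a center. Each cluster contains a core of at least half its size, and distinct cores are more than $\delta$ apart.*

*Proof:* Pick an uncovered point, and let $B_j$ be the set of uncovered points within distance $j\delta$ of it. The first $j\ge0$ with $|B_{j+1}|\le2|B_j|$ is at most $\log_2m$. Remove $B_{j+1}$ as a cluster with core $B_j$, and repeat. ∎

**Lemma 4.** *Let a tree of maximum degree at most $d+1$ contain $W$, and let $q\ge1$ be an integer. Then $W$ splits into teams of size $q$, except possibly one smaller team. Each team lies in a subtree, and each device belongs to at most $d+2$ of these subtrees.*

*Proof:* Order $W$ by first visits along a depth-first tour, and cut the list into consecutive teams. Give each team the part of the tour between the first visits to its first and last members. These parts are disjoint, and the tour visits each device at most $d+2$ times. ∎

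*1) The case $k\ge m$.* Let $H_0=\Lambda\sqrt m$. Take $U=[m]$, $\omega_i=1/m$ and $n_i=2\lceil\rho_iH_0\rceil$. By (2), this rule has budget $5H_0$.

Number the devices so that $\rho_1\le\dots\le\rho_m$. Take a plan of budget $\Lambda\sqrt{m/j}$ for $A=[j]$, with price $1/\sum_{i\le j}\rho_i$ on $A$ and zero elsewhere. Its sample and energy conditions give
$$N(j/m)^2\le j\rho_j\Lambda\sqrt{m/j}\le\sqrt j\,n_j.$$
Thus $\sum_j1/(m^2n_j)\le N^{-1}\sum_jj^{-3/2}\le3/N$, which proves (6).

From now on, let $k<m$ and $H_0=\Lambda\sqrt k$. In steps 2–6, fix a price vector $y$.

*2) A center.* Apply Lemma 3 to $d_y$ with $\delta=3\Lambda$. Some core $A_0$ has size at least $m/6$. Otherwise, the cores could be divided into two groups of size at least $m/6$, contradicting (1). Let $o$ be the center of its cluster. Since $|A_0|\ge2$, we have $1+y_o\le3\ell\Lambda$.

For $t\ge3$, (1) shows that fewer than $m/t^2$ devices are farther than $t\Lambda$ from $A_0$. The average distance to $o$ is therefore $O(\ell\Lambda)$. Call a device *far* if its distance to $o$ exceeds $3\ell\Lambda+3H_0$. Fewer than $m/k$ devices are far.

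*3) Partitions at each price scale.* For $r>0$, give device $i$ the weight $1/H_0+y_i/r$. Apply Lemma 3 with $\delta=4$ to the resulting path metric. Two distinct devices in one cluster are joined by a path with at most $8\ell H_0$ vertices and price at most $8\ell r$. We claim that
$$\mathbb E[\text{number of clusters hit by $k$ uniform samples}]\lesssim1+H_0/r.\tag{13}$$

Make each core of size at least $m/k$ a group. Merge the smaller cores into groups of size in $[m/k,2m/k)$, leaving fewer than $m/k$ core points unused. If there are $g$ groups, the expectation in (13) is at most $4g+2$.

Suppose $g\ge\max\{2,(d+1)H_0/r\}$. For a group $A$, let $E_A$ be the set of endpoints of paths that start in $A$ and have weight at most 2. Let $E_A^+$ consist of $A$, $E_A$ and the neighbors of $E_A$.

Distinct groups are more than 4 apart, so the sets $E_A$ are disjoint and mutually nonadjacent. Each cell meets at most one of them. Each device therefore belongs to at most $d+1$ sets $E_A^+$. Consequently, for some group $A$,
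$$y'=\frac g{d+1}\,y\,\mathbb 1_{E_A^+}$$
is a price vector.

By (1), there is a path from $A$ to another group with $\sum_i(1+y_i')\le H_0$. Follow it through its first vertex outside $E_A$. This initial segment lies in $E_A^+$, so its weight is at most $1+(d+1)H_0/(gr)\le2$. Its endpoint then belongs to $E_A$, a contradiction. This proves (13).

*4) Teams.* Start with $V=[m]$. While $\alpha=|V|/m\ge1/k$, take a plan $(U',W',n)$ for $A=V$ of budget $\Lambda/\sqrt\alpha\le H_0$. Put
$$q=\Big\lceil\frac{|W'|}{k\alpha}\Big\rceil,\qquad n'=\Big\lceil\frac{n|W'|}{qk\alpha}\Big\rceil\le n.$$
Build the routing tree for $(U',W')$, which has diameter $O(H_0)$ by (7). Split $W'$ by Lemma 4 with team size $q$. Assign the value $n'$ to these teams, and remove $W'$ from $V$.

Write $\beta=|W'|/|V|$, with $V$ taken before the removal. Over all steps,
$$\sum\beta\le1+\ln m\le\ell.\tag{14}$$
If $q\ge2$, then $kq/m\le2\beta$. Fewer than $m/k$ devices remain at the end; call them *leftover*.

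*5) Weights.* Draw $k$ independent uniform samples, and discard those that are far or leftover. If a team $\mathcal T$ contains $X_{\mathcal T}\ge1$ retained samples, counted with multiplicity, give each of its members
$$\omega_i=\frac{X_{\mathcal T}}{k|\mathcal T|},\qquad n_i=2\Big\lceil\frac{n'}{8C_0\ell}\Big\rceil.$$
All other weights and counts are zero. We have $n_i\le2n'\le2H_0$. The battery condition and $b\ge C_0\ell^2$ give $n_i\le\max\{b,\rho_iH_0\}/(C_0\ell)$. Hence (5) holds for every $H\ge2H_0$.

To prove (6), replace each $z_i$ by its team average, leaving leftover devices unchanged. This preserves the mean and does not increase the mean square $Z=\frac1m\sum_i\|z_i\|^2$. The weighted sum is an average of $k$ independent draws of these vectors, with discarded draws replaced by zero. Its variance is at most $Z/k$. At most $2m/k$ devices are far or leftover, so its squared bias is at most $2Z/k$ by Cauchy–Schwarz. This proves the first bound.

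For the second, $k|\mathcal T|/m\le2$ gives $\mathbb EX_{\mathcal T}^2\le3k|\mathcal T|/m$. Each team thus contributes at most $3/(kmn')$ to $\mathbb E\sum_i\omega_i^2/n'$. One step of the team construction contributes at most
$$\frac{2|W'|}q\cdot\frac3{km}\cdot\frac{qk\alpha}{n|W'|}=\frac{6\alpha}{mn}\le\frac{6\beta}N.$$
Now use (14) and $n_i\ge n'/(4C_0\ell)$.

We also bound the load on a cell. Each team has at most $H_0$ members in it. A step with $q\ge2$ contributes at most $2\beta H_0$ selected members in expectation. All steps with $q=1$ together contribute at most $k\nu/m\le H_0$.

Thus $|W\cap\mathcal C|/H_0$ is bounded by a sum of $k$ independent variables in $[0,1]$, with total mean at most $3\ell$. The exponential moment of this sum is at most $e^{6\ell}$. Summing over cells and applying Jensen's inequality gives $\mathbb E\max_{\mathcal C}|W\cap\mathcal C|\lesssim\ell H_0$.

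*6) Connecting the samples.* Use the partitions of step 3 at scales $r_j=2^jH_0/k$, for $j=0,\dots,\lceil\log_2k\rceil$. Initially, all retained samples are active. At stage $j$, keep one active sample in each occupied cluster. Join the others to it by the paths of step 3, and deactivate them.

Stage 0 has price at most $8\ell H_0$. By (13), each later stage has expected price $O(\ell r_j(1+H_0/r_{j-1}))=O(\ell H_0)$. After the last stage, $O(1)$ samples remain in expectation, and none is far.

Join these samples and both ports to $o$ by shortest $d_y$-paths. Add the subtrees of the selected teams with $q\ge2$. Let $U$ be the resulting connected set. Then $\mathbb E\operatorname{diam}U\lesssim\ell^2H_0$, and the paths have total expected price $O(\ell^2H_0)$.

It remains to price the team subtrees and the computation. By Lemma 4, a step with $q\ge2$ has expected price
$$O\big((kq/m)(y(U')+ny(W'))\big)=O(\beta H_0).$$
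If $q=1$, every selected member already lies on a path, which accounts for one unit of $n'$. The remaining units have expected price at most $(k/m)(n'-1)y(W')\le\beta ny(W')\le\beta H_0$. Using $n_i\le2n'$ and (14), we conclude that
$$\sum_iy_i\,\mathbb E\big[\mathbb 1_{\{i\in U\}}+n_i\big]\le C\ell^2H_0.\tag{15}$$

*7) Removing the prices.* Only finitely many rules arise in this construction. Consider the finite game in which one player chooses such a rule, the other chooses a device $i$, and the cost is $\mathbb E[\mathbb 1_{\{i\in U\}}+n_i]/\rho_i$.

Every mixed strategy of the second player has the form $(y_i\rho_i)_i$ for a price vector $y$. By (15) and the minimax theorem, some mixture of rules satisfies (4) with $H=O(\ell^2H_0)$. Conditions (3), (5) and (6) are preserved under mixing. ∎

### D. Proof of Lemma 2

*1) Transmission attempts.* A device must deliver $O(\ell)$ packets per poll, and each attempt succeeds with conditional probability at least $1/\theta$. We may therefore bound its attempts by a sum $Z_i$ of $O(\ell)$ independent geometric variables. These are drawn afresh for each poll, independently of the harvests and poll draws.

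For a small constant $c_4\le1$, we have $\mathbb Ee^{2c_4Z_i}\le e^\ell$. It follows that $\mathbb E\max_iZ_i\lesssim\ell$ and $\mathbb Ee^{2c_4Z_i/\ell}\le e$. The demand on the reserve in one poll is at most
$$Y_i=Z_i\mathbb 1_{\{i\in U\}}+n_i\mathbb 1_{\{n_i\le b/(C_0\ell)\}}.$$

*2) Reserves are rarely low.* Let $Q_i$ be $b/2$ minus the reserve level at the start of a poll. Let $X_i$ be half the harvest during the rest at its end. The deficit at the next poll is at most $\max\{0,Q_i+Y_i-X_i\}$.

Set $\lambda=c_4C_0\ell/b\le c_4/\ell$. Using (4) and (9),
$$\mathbb Ee^{\lambda Y_i}\le1+\lambda\mathbb E[Y_ie^{\lambda Y_i}]\le1+O(\lambda\ell\rho_iH),\qquad\mathbb Ee^{-\lambda X_i}\le e^{-\lambda C_1\ell\rho_iH/4}.$$
Rests begin at stopping times and have fixed lengths. Their harvests are thus independent of one another and of all the variables $Y_i$. For large $C_1$, we get $\mathbb Ee^{\lambda(Y_i-X_i)}\le1$.

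Polls of the same parity share no port variable, so their increments $Y_i-X_i$ are independent. Unrolling the recursion bounds $Q_i$ by the initial deficit plus two maxima of backward partial sums, one for each parity. By the maximal inequality for nonnegative supermartingales, each maximum exceeds $b/8$ with probability at most $e^{-\lambda b/8}$. By (9), the initial deficit is nonzero with probability at most $e^{-b}$.

For large $C_0$, the event $\mathcal E_i=\{Q_i>b/4\}\cup\{Z_i>b/8\}$ therefore satisfies
$$\mathbb P(\mathcal E_i)\le e^{-b}+2e^{-c_4C_0\ell/8}+e^{\ell-c_4b/4}\le m^{-4}.$$
Outside $\mathcal E_i$, we have $Q_i+Y_i\le b/2$, so device $i$ never waits for its reserve.

*3) Waiting for a reserve.* A reserve cannot overflow while its device waits for it. The credit received in such slots is therefore at most $Y_i+2$. Whether a device waits is determined before that slot's harvest. By Wald's identity, its expected number of waiting slots is $O(\mathbb E[Y_i\mathbb 1_{\mathcal E_i}]/\rho_i)$.

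Each device is a port with probability at least $1/m$, so (4) gives $1/\rho_i\le mH$. Cauchy–Schwarz gives $\mathbb E[Z_i\mathbb 1_{\mathcal E_i}]\lesssim\ell m^{-2}$. The count $n_i$ is independent of $\mathcal E_i$, so $\mathbb E[n_i\mathbb 1_{\mathcal E_i}]\le\rho_iHm^{-4}$. Summing over devices, the expected number of frames containing such a wait is $O(\ell H)$.

*4) Computing from a running account.* If $i$ uses this account, then $1\le n_i\le\rho_iH$ by (5). Once it has harvested $2\rho_iH$ since becoming ready to compute, it finishes within $H$ further slots. By (9), for $z\ge4$ this harvest takes more than $\lceil zH\rceil$ slots with probability at most $e^{2-z/2}$. The longest such computation therefore takes $O(\ell H)$ slots in expectation.

*5) Total duration.* Disregard frames in which a device waits for its reserve. Sending the state and collecting the sum each take at most $O(\max_iZ_i)$ times the tree diameter in frames. By independence, (3) and (7), this is $O(\ell H)$ in expectation. Computation from reserves takes $O(H)$ further frames.

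A frame has $O(1)$ slots. Adding steps 3 and 4 and the final rest proves the lemma. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Since $y([m])\le1/\rho_{\min}$, we have $\Lambda_{\rm r}\le D+1+1/\rho_{\min}$.

Number the devices by increasing rate. Given $A$, let $j=\lceil|A|/2\rceil$ and take
$$U=[m],\qquad W=\{i\in A:i\ge j\},\qquad n=\lceil2N\alpha/m\rceil.$$
This is a plan of budget $D+\nu+1/\rho_{\min}+n/\rho_j$. Since $j/\rho_j\le m/\bar\rho$, we have $n/\rho_j\le1/\rho_{\min}+4N/(m\bar\rho)$. Hence $\Lambda\lesssim\Lambda_{\rm full}$. The stated rate follows by solving the bound of Theorem 1 for $\varepsilon^2$. ∎

*Corollary 2.* Let $\Lambda^*$ denote the right side of (8).

For the lower bound, use the uniform prices $y_i=1/(m\rho)$. If the grid has at least three columns, its outer thirds give
$$\Lambda_{\rm r}\gtrsim\sqrt{m/\nu}\,\big(1+1/(m\rho)\big).$$
Otherwise, $\sqrt{m/\nu}\le2\le2\Lambda_{\rm r}$. The second term of (8) follows from (2). Finally, any plan for $A=[m]$ satisfies
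$$N\le m\rho H,\qquad N\le\frac{mH}\nu\min\{H,b+\rho H\}.$$
These inequalities give the last three terms.

For the upper bound, fix $y$ and a set $A$ of size $a=\alpha m$. Let $A'$ consist of its $\lceil a/2\rceil$ cheapest members, each of price at most $2/(a\rho)$. Choose the cheapest device of each cell as its representative. The representatives have total price at most $1/(\nu\rho)$.

The set $A'$ meets at least $\sqrt{a/(2\nu)}$ rows or at least that many columns. The representatives along one such line have price $O(1/(\rho\sqrt a))$. The same holds for any other set $B$ of size $a$.

The cheapest row and the cheapest column connect these two lines, and each has price at most $1/(\rho\sqrt m)$. Thus $d_y(A,B)\lesssim\sqrt{m/\nu}+1/(\rho\sqrt a)$, and $\Lambda_{\rm r}\lesssim\Lambda^*$.

To bound $\Lambda_{\rm s}$, put $h=\lceil4\Lambda^*\rceil$ and $n_0=\lfloor\min\{h,b+\rho h\}\rfloor$. Then $n_0\ge2N/m$ and $hn_0\ge2N\nu/m$. Form $A''$ by keeping $\min\{h,|A'\cap\mathcal C|\}$ members of $A'$ in each cell $\mathcal C$. We have
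$$|A''|\ge\frac a2\min\{1,h/\nu\},\qquad n_0|A''|\ge N\alpha^2.$$
Set $q=\lceil N\alpha^2/n_0\rceil\le|A''|$ and $n=\lceil N\alpha^2/q\rceil\le n_0$. Then $N\alpha^2\le nq\le2N\alpha^2+1$.

The union of $A''$ and the representatives is connected and has price at most $4|A''|/(a\rho)$. Its routing tree has diameter $O(\Lambda^*)$. By Lemma 4, some team $W\subseteq A''$ of size $q$ lies in a subtree $U$ of price $O(q/(a\rho))$. Hence
$$y(U)+ny(W)\lesssim\frac{nq}{a\rho}\lesssim\frac N{m\rho}+\frac1{a\rho}\lesssim\frac{\Lambda^*}{\sqrt\alpha}.$$
The other plan conditions hold by construction. Thus $\Lambda_{\rm s}(N)\lesssim\Lambda^*$. ∎
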